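# When the Efficient Estimator of Local Distributional Treatment Effects Is Asymptotically Inadmissible, and How Much Can Be Gained at No Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

In randomized experiments with imperfect compliance, the regression-adjusted Wald estimator of the local distributional treatment effect attains the usual semiparametric efficiency bound. We ask whether it can still be improved at no cost. We study asymptotic mean squared error at a fixed threshold, under covariate-adaptive randomization, exclusion and monotonicity, with the first stage and stratum shares bounded away from zero.

The answer depends on the set of observable values that compliers never take. The Wald estimator is locally inadmissible exactly when knowing this set would lower its variance. We construct one estimator that, along every sequence of laws, is no worse than the Wald estimator with the same fitted regressions. With consistent regressions, it is strictly better wherever improvement is possible and the set is open up to a null set. No smoothness or convergence rate is needed, and the improvement can be by an arbitrarily large factor.

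We also bound the largest cost-free gain from both sides. The exponents match in the regime where nearly all of the oracle's gain is available. Finally, we find the exact efficiency bound for one-sided confidence limits.

## 1 Introduction

When participants do not follow their assignment, the assignment still serves as an instrument for effects on compliers (Imbens and Angrist, 1994). The cost is precision. The variance of the Wald estimator typically grows like the inverse square of the complier share, because noncompliers add noise and no signal.

Byambadalai, Hirata, Oka and Yasui (2025), henceforth BHOY, reduce this noise for the local distributional treatment effect (LDTE) by regression adjustment. Their estimator attains the semiparametric variance bound $\Omega$, which suggests that nothing is left to gain.

The model contains one more piece of information: the complier distributions are nonnegative. Imbens and Rubin (1997) proposed using this fact. It matters to first order only if compliers are absent from some region of outcomes and covariates. Such regions arise from eligibility rules and from selection on the unobservable that drives the outcome. The simulation design of BHOY has one.

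The region is unknown, and the obvious ways of using it are dangerous. Dropping cells that appear to contain no compliers creates bias when they contain a few. Truncating each cell's estimate at zero also fails, since a sum of $J$ truncated $N(0,1/J)$ variables has mean $\sqrt{J/2\pi}$. We ask what can be gained without any loss elsewhere in the model. Under the conditions in the abstract, our contributions are as follows.

1. We characterize local admissibility. An explicit quantity $\Delta$ measures the variance saved by an oracle who knows the complier-free region. The efficient estimator is inadmissible if and only if $\Delta>0$.
2. We construct an estimator that is asymptotically never worse than the Wald estimator built from the same learner. Suppose the learner is consistent and the region is open up to a null set. Then its risk is at most $(\Omega_L+\Omega_U)/2$, up to a chosen tolerance, where $\Omega_L,\Omega_U\le\Omega$ are two one-sided variances. In an example with complier share $p$, this is of order $p^{-1}$, while $\Omega=p^{-2}$.
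3. We bound the fraction of $\Delta$ that every cost-free estimator must forgo. It equals $\exp\{-(1+o(1))/(2a)\}$ as an explicit index $a$ tends to zero.
4. We show that $\Omega_L$ and $\Omega_U$ are the exact bounds for lower and upper confidence limits. Under the conditions in item 2, uniformly valid limits come arbitrarily close to them.

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 defines the estimator, Section 5 states the results, and Section 6 gives two examples. Section 7 concludes. Proofs are in the Appendix.

## 2 Related Literature

**Complier distributions.** Balke and Pearl (1997), Imbens and Rubin (1997) and Kitagawa (2015) study the nonnegativity restrictions. Cheng et al. (2009) use the underlying mixture structure through empirical likelihood. Lee et al. (2016) impose the restrictions through a binomial likelihood and show that, under their conditions, the result has the same limit law as the plug-in estimator. Coussens and Spiess (2021), Hazard and Löwe (2023) and Abadie, Gu and Shen (2024) gain precision by weighting or selecting on estimated compliance. We keep the estimand fixed and allow no increase in risk, even when a few compliers hide in the selected region.

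**Restricted parameters and adaptation.** Truncation classically improves the estimate of a nonnegative normal mean, although the unrestricted estimate remains minimax. See Rueda and Salvador (1995) and Marchand and Strawderman (2012) for linear restrictions. Hodges and Lehmann (1952), Bickel (1984) and Armstrong, Kline and Sun (2023) trade risk on a submodel against maximum risk. Without sign restrictions, any gain for a scalar normal mean has a price. Our lower bound is a constrained risk inequality in the spirit of Brown and Low (1996).

**Tangent cones and learned bounds.** Rieder (2000) obtains one-sided bounds by projecting an influence function on a tangent cone. Theorem 5.5(a) applies that principle once the cone has been identified. Cox (2024) shortens confidence intervals using one known inequality. Ji, Lei and Spector (2023) use sample splitting to learn dual bounds that are valid for any learner. We use the same device for a point-identified parameter.

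**Covariate-adaptive randomization.** We use the sampling representation of Bugni, Canay and Shaikh (2018). Rafi (2023) derives the efficiency bound for average effects under these designs.

## 3 Setup and Notation

Each unit has potential outcomes $Y(d)$, potential treatments $D(z)\in\{0,1\}$, and covariates $W=(S,X)$. The stratum $S$ takes finitely many values and $X\in\mathbb R^{d_x}$. We observe the assignment $Z\in\{0,1\}$ and $O=(Y,D,W)$, where $D=D(Z)$ and $Y=Y(D)$.

**Assumption 3.1.**

(i) Units are i.i.d. from a law $P$ with $D(1)\ge D(0)$, first stage $p=P(D(1)>D(0))>0$, and stratum shares $q(s)>0$.

(ii) Given the strata, the assignment vector is independent of all other unit characteristics, and its law does not depend on $P$.

(iii) The fraction of stratum $s$ assigned to arm $z$ converges in probability to a known $\pi_z(s)\in(0,1)$.

Let $Q_z$ be the law of $(Y(D(z)),D(z),W)$, with expectation $E_z$. Write $\tau(f)=E_1f-E_0f$, and define $\tau(f\mid S)$ and $\tau(f\mid W)$ by conditioning. With $\varsigma=2D-1$, the *complier measure* is
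$$C=\varsigma\,(Q_1-Q_0)\ge0. \tag{1}$$
On $\{D=d\}$ it is the joint subdistribution of $(Y(d),W)$ for compliers.

Conversely, any pair $(Q_0,Q_1)$ with a common $W$-marginal that satisfies (1) comes from a law without defiers. One takes the noncompliers from $Q_0\wedge Q_1$ and couples the two parts of $C$ independently given $W$.

Fix a threshold $y$. The LDTE is
$$\beta=\tau(1\{Y\le y\})/\tau(D).$$
The results of Sections 3–5 also hold with any $[0,1]$-valued function of $Y$ in place of the indicator. This covers local probability effects and average effects on bounded outcomes.

For bounded $f$, define
$$[f]^2=E\sum_z\frac{\operatorname{Var}_z(f\mid S)}{\pi_z(S)}+\operatorname{Var}\tau(f\mid S).$$
This is the asymptotic variance of the stratified difference in means of $f$. Define $\|f\|^2$ in the same way, conditioning on $W$ instead of $S$. Put $f^\circ=f-\pi_0E_1[f\mid W]-\pi_1E_0[f\mid W]$. The law of total variance gives
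$$[f^\circ+h(W)]^2=\|f\|^2+[h(W)]^2. \tag{2}$$
Thus $\|f\|^2$ is the variance after optimal adjustment. The bound of BHOY is
$$\Omega=\|g\|^2,\qquad g=(1\{Y\le y\}-\beta D)/p.$$

### The complier-free set

Let $K=\{dC/d(Q_0+Q_1)=0\}$. Let $\mathcal V$ be the bounded functions vanishing off $K$, and let $\mathcal V_+=\{v\in\mathcal V:\varsigma v\ge0\}$. Define
$$\Omega_*=\inf_{v\in\mathcal V}\|g-v\|^2,\qquad \Omega_L=\inf_{v\in\mathcal V_+}\|g-v\|^2,\qquad \Omega_U=\inf_{v\in\mathcal V_+}\|g+v\|^2 .$$

An oracle who knows $K$ can use any $v\in\mathcal V$ as a control variate, and so saves $\Delta=\Omega-\Omega_*$. A function $v\in\mathcal V_+$ has an additional property: $\tau(v)\ge0$ under every law in the model. Subtracting or adding it therefore produces a bias of known sign. When $\Delta>0$, put
$$a_L=\frac{\Omega_L-\Omega_*}{\Delta},\qquad a_U=\frac{\Omega_U-\Omega_*}{\Delta},\qquad a=a_L\vee a_U\in[0,1].$$

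**Lemma 3.2 (Oracle gain).** *Let $\bar g(W)=\pi_0E_1[g\mid W,K^c]+\pi_1E_0[g\mid W,K^c]$, with $\bar g=0$ where $K^c$ has conditional probability zero. Then*
$$\Delta=E\left[\frac{\operatorname{Var}_1\{(g-\bar g)1_K\mid W\}}{\pi_0\pi_1}\right].$$
*Moreover, $\Delta>0$ if and only if $\Omega_L\wedge\Omega_U<\Omega$.*

In particular, $\Delta>0$ whenever, for a set of covariate values of positive probability, $g$ is not almost surely constant on $K$.

### Risk

For estimators $T_n$ and laws $P_n$, define
$$\operatorname{AMSE}(T_n)=\lim_{M\to\infty}\limsup_nE_{P_n}\big[n\{T_n-\beta(P_n)\}^2\wedge M\big].$$

Let $\mathcal D$ be the set of bounded pairs $b=(b_0,b_1)$ with $E_zb_z=0$ and $E_0[b_0\mid W]=E_1[b_1\mid W]$, such that
$$\varsigma(b_1Q_1-b_0Q_0)\ge-M_bC\quad\text{for some }M_b<\infty .$$
For large $n$, the pair $(1+b_z/\sqrt n)Q_z$ defines a law $P_{n,b}$ in the model. Directions in $\mathcal D$ may put compliers into $K$. Those in $\mathcal D_0=\mathcal D\cap(-\mathcal D)$ do not. Write $\mathcal R(b)$ for the AMSE along $P_{n,b}$.

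**Definition 3.3.** An estimator is *safe at $P$* if $\mathcal R(b)\le\Omega$ for all $b\in\mathcal D$. The efficient estimator, which has $\mathcal R\equiv\Omega$, is *inadmissible at $P$* if some safe estimator has $\mathcal R(b)<\Omega$ for some $b\in\mathcal D$.

We measure gains by $\mathcal R_0=\sup_{b\in\mathcal D_0}\mathcal R(b)$. The supremum denies credit to estimators that merely guess the value $\beta(P)$.

## 4 Estimation

We combine the infinitely many inequalities in (1) into two, a lower and an upper bound for $\beta$, and clip the Wald estimator to them. The bounds are chosen by projection. This makes each bound asymptotically independent of its distance from the Wald estimator, which is why clipping does no harm.

Fix a tolerance $\varepsilon\in(0,1)$ and integers $m\to\infty$ with $m/n\to0$. Let $k=\lfloor m^{1/10}\rfloor$. Let $\mathcal A_j$ and $\mathcal B_j$, $j\ge1$, be nested finite partitions of the spaces of $O$ and $W$ that generate the Borel sets. The *dyadic* choice splits on the discrete variables $D$ and $S$, cuts the box with sides $[-j,j)$ into cubes of side $2^{-j}$, and keeps the remainder as one cell.

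**Algorithm 1.**

**Step 1 (Wald estimator).** Within each arm and stratum, use the first $m$ units for training, the next $m$ as a pilot, and the rest as the main sample. Let $\hat\tau$ be the main-sample difference in means, with strata weighted by their full-sample frequencies.

On the training units, fit any $[0,1]$-valued estimates $\hat\mu_z$ of $E_z[1\{Y\le y\}\mid W]$ and $\hat\eta_z$ of $E_z[D\mid W]$. Set
$$f_Y=1\{Y\le y\}-\pi_0\hat\mu_1-\pi_1\hat\mu_0,\qquad f_D=D-\pi_0\hat\eta_1-\pi_1\hat\eta_0,\qquad \hat\beta=\frac{\hat\tau(f_Y)}{\hat\tau(f_D)}.$$

**Step 2 (Pilot quantities).** Define $\check\tau$ and $[\cdot]_m$ by substituting the pilot empirical laws for $Q_z(\cdot\mid S=s)$, and the frequencies among $S_1,\dots,S_m$ for $q(s)$. Put
$$\check p=\check\tau(f_D),\qquad \check\beta=\check\tau(f_Y)/\check p,\qquad \check g=(f_Y-\check\beta f_D)/\check p,\qquad \check\Omega=[\check g]_m^2 .$$

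**Step 3 (Projections).** For each $j\le k$, flag the cells $A\in\mathcal A_j$ with $\check\tau(\varsigma1_A)\le m^{-1/4}$. Consider the space of functions
$$\sum_{A\text{ flagged}}c_A\,\varsigma1_A+\sum_{B\in\mathcal B_j}c_B1_B(W), \tag{3}$$
and its cone in which all $c_A\ge0$. In the seminorm $[\cdot]_m$, let $r_j$ be the projection of $\check g$ on the space. Let $v_{L,j}$ and $v_{U,j}$ be the projections of $\check g$ and $-\check g$ on the cone.

Use the coefficients of least Euclidean norm. Set all three functions to zero if $|\mathcal A_j|+|\mathcal B_j|>k$ or if some coefficient exceeds $k$ in absolute value.

**Step 4 (Resolution).** Let $G_j=[r_j]_m^2+[v_{L,j}]_m^2+[v_{U,j}]_m^2$. Choose the smallest $j$ with
$$G_j\ge\max_iG_i-\varepsilon\max_i\big([v_{L,i}]_m^2\vee[v_{U,i}]_m^2\big). \tag{4}$$
Call the chosen functions $r,v_L,v_U$, and their squared pilot seminorms $\check\Delta,\check\Gamma_L,\check\Gamma_U$.

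**Step 5 (Clipping).** Put $\hat\beta_L=\hat\beta-\hat\tau(v_L)$, $\hat\beta_U=\hat\beta+\hat\tau(v_U)$, and
$$\hat\beta_c=\hat\beta+(\hat\beta_L-\hat\beta)^+-(\hat\beta-\hat\beta_U)^+ .$$

**Step 6 (Moving to the oracle).** Put $\hat\beta_*=\hat\beta-\hat\tau(r)$ and $\bar a=\varepsilon\vee\{1-(\check\Gamma_L\wedge\check\Gamma_U)/\check\Delta\}$. Let $a_0$ be the universal constant of Lemma A.1. If $\check\Delta=0$ or $\bar a>a_0$, set $\chi=0$. Otherwise set
$$\chi=\vartheta\Big(\sqrt{n/\check\Delta}\,\max\{\hat\beta_*-\hat\beta_L,\ \hat\beta_U-\hat\beta_*\}\Big),\qquad \vartheta(x)=1\wedge\frac{(1-2\bar a^{1/3}-x)^+}{\bar a^{1/3}} .$$

**Output:** $\tilde\beta=\chi\hat\beta_*+(1-\chi)\hat\beta_c$.

The output is arbitrary if a sample is too small or an estimated first stage is zero. These events have vanishing probability. The estimator $\hat\beta$ is the BHOY estimator with one sample split and with target assignment probabilities. When the learner is consistent, it has the same linear expansion as theirs.

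## 5 Asymptotic Properties

The first result requires nothing of the learner or of the set $K$.

**Theorem 5.1 (No harm).** *Let $P_n$ be any sequence of laws along which Assumption 3.1 holds, with $p$ and all $q(s)$ bounded away from zero. Then*
$$\operatorname{AMSE}(\tilde\beta)\le\operatorname{AMSE}(\hat\beta).$$

Call the learner *consistent at $P$* if the $L^2$ errors of $\hat\mu_z$ and $\hat\eta_z$ tend to zero in probability. Some learners are consistent at every $P$ (Stone, 1977).

Call $P$ *resolved* if $K$ equals, up to a $(Q_0+Q_1)$-null set, the union of the $C$-null cells in $\bigcup_j\mathcal A_j$. With dyadic partitions this holds whenever $K$ is open up to a null set. Any given $P$ is resolved by partitions that include $K$.

Define
$$\rho_-(a)=\frac a4\,\Phi\Big(\Phi^{-1}\big(\tfrac{\sqrt a}2\big)-1-\frac1{\sqrt a}\Big),\qquad \rho_+(a)=\exp\Big\{-\frac{1-7a^{1/3}}{2a}\Big\},$$
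with $\rho_\pm(0)=0$.

**Theorem 5.2 (Gain).** *Suppose Assumption 3.1 holds, $P$ is resolved, and the learner is consistent at $P$. Then $\tilde\beta$ is safe at $P$ and*
$$\mathcal R_0\le(1-\varepsilon)\frac{\Omega_L+\Omega_U}2+\varepsilon\Omega . \tag{5}$$
*The right side is less than $\Omega$ whenever $\Delta>0$. If $\Delta>0$ and $a+2\varepsilon\le a_0$, then also*
$$\mathcal R_0\le\Omega_*+\Delta\{\rho_+(a+2\varepsilon)+\varepsilon\}. \tag{6}$$

Theorem 5.1 and inequality (5) also hold for the clipped estimator $\hat\beta_c$. Step 6 is needed only for (6).

The next result applies to all estimators, including those designed for a particular $P$.

**Theorem 5.3 (Limits of improvement).** *Under Assumption 3.1, every estimator that is safe at $P$ satisfies the following.*

*(a) If $\Delta=0$, then $\mathcal R(b)=\Omega$ for all $b\in\mathcal D$.*

*(b) If $\Delta>0$, then $\mathcal R_0\ge\Omega_*+\Delta\rho_-(a)$.*

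Choosing partitions that resolve $P$ and letting $\varepsilon\to0$ gives our main conclusion.

**Corollary 5.4 (Admissibility and the largest cost-free gain).** *Under Assumption 3.1, the efficient estimator is inadmissible at $P$ if and only if $\Delta>0$. In that case, write the infimum of $\mathcal R_0$ over safe estimators as $\Omega_*+\rho^*\Delta$. Then*
$$\rho_-(a)\le\rho^*\le\frac{a_L+a_U}2<1,$$
*and $\rho^*\le\rho_+(a)$ when $a<a_0$. Consequently, uniformly over laws and designs,*
$$\log\rho^*=-\frac{1+o(1)}{2a}\qquad\text{as }a\downarrow0.$$

For $a>0$, safety therefore rules out the exact oracle variance. When $a$ is small, it allows all but an exponentially small part of the oracle's gain.

These gains do not require $\Omega$ to be the wrong bound for regular estimators. If almost every covariate value has some compliers, the directions $\mathcal D$ span a dense subspace of the unrestricted score space (Lemma A.2). The convolution theorem for convex tangent cones then gives the bound $\Omega$ (van der Vaart, 1998, Section 25.3). Both examples in Section 6 are of this kind. There $\tilde\beta$ is superefficient but, unlike Hodges' estimator, pays nothing at nearby laws.

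We turn to inference. Fix $\alpha<1/2$ and let $z_\alpha=\Phi^{-1}(1-\alpha)$. Put $v=v_L$ if $\check\Gamma_L\ge\varepsilon\check\Omega$, and $v=0$ otherwise. Define
$$\underline\beta_\varepsilon=\hat\beta-\hat\tau(v)-z_\alpha\sqrt{([\check g-v]_m^2+\varepsilon)/n}.$$

**Theorem 5.5 (Confidence limits).** *Suppose Assumption 3.1 holds.*

*(a) Let $\Omega_L>0$. If a lower limit $\underline\beta$ has asymptotic coverage at least $1-\alpha$ along $P_{n,b}$ for every $b\in\mathcal D$, then for all $x>0$,*
$$\limsup_nP\{\sqrt n(\beta-\underline\beta)<x\}\le\Phi\big(x/\sqrt{\Omega_L}-z_\alpha\big).$$

*(b) The limit $\underline\beta_\varepsilon$ has asymptotic coverage at least $1-\alpha$ along every sequence in Theorem 5.1.*

*(c) If $\Omega_L>0$ and the conditions of Theorem 5.2 hold, then for all $x>0$,*
$$\lim_{\varepsilon\to0}\liminf_nP\{\sqrt n(\beta-\underline\beta_\varepsilon)<x\}=\Phi\big(x/\sqrt{\Omega_L}-z_\alpha\big).$$

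*The symmetric statements hold for upper limits, with $\Omega_U$ in place of $\Omega_L$.*

The usual Wald limit achieves only $\Phi(x/\sqrt\Omega-z_\alpha)$.

## 6 Examples

### 6.1 The simulation design of BHOY

In that design one standard normal error $e$ drives both selection and outcomes. A unit is a complier when $c-1\le3e<c+1$, and $Y(d)$ is a regression function plus $e$. The index $c$ and the regression function are continuous in $X$ and in a bounded stratifying variable.

Given $W$, the outcomes of compliers with treatment $d$ therefore fill a bounded interval $I_d(W)$. Its endpoints are continuous in $X$, and the complier density is positive in its interior. Up to a null set, $K$ is the open region outside these intervals, so dyadic partitions resolve the law.

Always-takers have positive density everywhere to the left of $I_1(W)$. A Gaussian covariate enters the outcome additively and does not enter $c$. Hence, for any $y$, the interval $I_1(W)$ lies strictly above $y$ with positive probability. On that event $g$ is not constant on $K$, so $\Delta>0$.

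In this design, the efficient estimator is thus inadmissible at every threshold. With a consistent learner, Algorithm 1 strictly improves on it at each one.

### 6.2 Rare compliers

Take one stratum, no covariates, $\pi_1=1/2$ and no always-takers. Never-takers have $Y=\pm2$ with equal probabilities. Compliers have share $p\in(0,1)$, and each of their potential outcomes is $\pm1$ with equal probabilities.

At $y=0$ we have $\beta=0$. After subtracting a constant, $g=\pm1/(2p)$. The set $K$ consists of the two never-taker outcomes.

Subtracting $v\in\mathcal V_+$ can only raise the two values of $g$ on $K$. The variance is smallest when the higher value is unchanged and the lower value is raised to the overall mean. This calculation and its mirror image give
$$\Omega=\frac1{p^2},\qquad \Omega_L=\Omega_U=\frac2{p(1+p)},\qquad \Omega_*=\frac1p,\qquad a=\frac p{1+p}.$$

At $p=0.05$ and for small $\varepsilon$, clipping alone divides the asymptotic mean squared error by more than ten. As $p\to0$, the ratio is unbounded, and the best safe risk is $p^{-1}+\exp\{-(1+o(1))/(2p)\}$.

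## 7 Conclusion

Attaining the efficiency bound does not make an LDTE estimator admissible. Whenever knowledge of the complier-free set would help, part of that help is available with no increase in asymptotic risk. Sometimes nearly all of it is.

The results have limits. They are asymptotic, concern one threshold at a time, and exclude weak instruments. The no-harm guarantee uses the inequalities (1), so it depends on a valid instrument. The constant $a_0$ and the tuning sequences were chosen for the proofs, and we have not studied finite samples. The confidence limits are uniformly valid, but can be less precise than Wald limits when flagged cells contain a few compliers. The exact value of $\rho^*$ for fixed $a$, and optimal simultaneous bands, remain open.

# Appendix

Appendix A solves a Gaussian problem and identifies the tangent cone. Appendix B proves the results in the text. We write $\bar\Phi=1-\Phi$, and $\varphi$ for the standard normal density.

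## A Auxiliary Results

### A.1 The Gaussian problem

Let $(R,L,U)$ be jointly normal with means $(t,l,u)$, where $l\le t\le u$. Suppose that
$$\operatorname{Var}R=1,\qquad \operatorname{Var}L=\operatorname{Cov}(R,L)=a_L,\qquad \operatorname{Var}U=\operatorname{Cov}(R,U)=a_U .$$
In this subsection $a_L,a_U\in[0,1]$ are generic. Put $\delta_c=R+(L-R)^+-(R-U)^+$.

**Lemma A.1.**

*(a) We have $E(\delta_c-t)^2\le1$. If $t=l=u=0$, then $E\delta_c^2\le(a_L+a_U)/2$.*

*(b) There is a universal $a_0>0$, with $\rho_+$ increasing on $[0,a_0]$, for which the following holds. Let $0<\bar a\le a_0$ and $a_L\vee a_U\le\bar a$. Put $\chi=\vartheta((-L)\vee U)$ and $\delta=(1-\chi)\delta_c$. Then $E(\delta-t)^2\le1$. If $t=l=u=0$, then $E\delta^2\le\rho_+(\bar a)\wedge E\delta_c^2$.*

*Proof.* (a) The variable $R-L$ is independent of $L$ and has variance $\gamma_L^2=1-a_L$. For standard normal $\xi$ and $x\ge0$,
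$$E\max(\xi,-x)^2=1-\lambda(x),\qquad \lambda(x)=x\varphi(x)+(1-x^2)\bar\Phi(x)\ge\bar\Phi(x),$$
and $\lambda(0)=1/2$. Since $R\vee L=L+(R-L)^+$,
$$E(R\vee L-t)^2=1-\gamma_L^2\lambda\{(t-l)/\gamma_L\},$$
where the last term is zero if $\gamma_L=0$. The analogous identity holds for $R\wedge U$.

For $A,B\ge0$ we have $(x+A-B)^2\le(x+A)^2+(x-B)^2-x^2$. Take $x=R-t$, $A=(L-R)^+$ and $B=(R-U)^+$. Whatever the correlation between $L$ and $U$, we obtain
$$E(\delta_c-t)^2\le1-\gamma_L^2\lambda\Big(\frac{t-l}{\gamma_L}\Big)-\gamma_U^2\lambda\Big(\frac{u-t}{\gamma_U}\Big). \tag{7}$$
This proves (a).

(b) Put $\eta=\bar a^{1/3}$ and $\mu=(-l)\vee u\ge|t|$. By convexity,
$$(\delta-t)^2\le\chi t^2+(1-\chi)(\delta_c-t)^2. \tag{8}$$

*Case $\mu\ge1-\eta$.* One of $-L$ and $U$ has mean $\mu$ and variance at most $\bar a$. The event $\chi>0$ requires this variable to fall below $1-2\eta$. Since $\mu-1+2\eta\ge\eta\mu$, the event has probability at most $\bar\Phi(\mu\bar a^{-1/6})$.

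Also $t-l\le2\mu$, and $\gamma_L^2\ge1/2$ for small $a_0$. By (7) and (8),
$$E(\delta-t)^2\le1-\tfrac12\bar\Phi(3\mu)+\mu^2\bar\Phi(\mu\bar a^{-1/6}).$$
For small $a_0$, this is at most $1$ for all $\mu\ge1/2$.

*Case $\mu<1-\eta$.* Let $\xi=R-t$. The pair $(L-a_L\xi,\ U-a_U\xi)$ is independent of $\xi$. Let $\chi'$ be $\chi$ computed from this pair. Then $|\chi-\chi'|\le\bar a|\xi|/\eta$.

Let $\xi'$ be $\xi$ clipped to $[l-t,u-t]$. This interval contains zero and lies in $[-2,2]$, so $E\xi'^2\le\kappa:=E(\xi^2\wedge4)<1$. Moreover, $|\delta_c-t-\xi'|\le|L-l|+|U-u|$. By (8) and the independence of $\chi'$ and $\xi'$,
$$E(\delta-t)^2\le t^2E\chi'+\kappa(1-E\chi')+O(\sqrt{\bar a})\le\max\{(1-\eta)^2,\kappa\}+O(\sqrt{\bar a}).$$
The implied constant is universal and $\sqrt{\bar a}=o(\eta)$. The bound is therefore at most $1$ for small $a_0$.

*Risk at the origin.* We have $|\delta|\le|\delta_c|\le|R|+|L|+|U|$. Also $\delta=0$ outside the event $F=\{(-L)\vee U>1-3\eta\}$, and $P(F)\le2e^{-(1-6\eta)/(2\bar a)}$. Gaussian tails give $E[\delta_c^21_F]\le c\,P(F)\log(e/P(F))$ for a universal $c$. For small $a_0$, this is at most $\rho_+(\bar a)$. ∎

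### A.2 The tangent cone

Let $\mathbb S$ be the Hilbert space of pairs $b_z\in L^2(Q_z)$ with mean zero and a common conditional mean given $W$. Its inner product is $(b,b')=\sum_zE_z[\pi_zb_zb_z']$, with norm $|b|$. For bounded $f$, define $\iota f\in\mathbb S$ by
$$(\iota f)_z=\frac{2z-1}{\pi_z}\big(f-E_z[f\mid W]\big)+\tau(f\mid W)-\tau(f).$$
Direct calculation gives
$$|\iota f|=\|f\|,\qquad(\iota f,b)=E_1[fb_1]-E_0[fb_0],\qquad \iota h(W)=0. \tag{9}$$

Put $\psi=\iota g$. Let $H$ and $H_+$ be the closures of $\iota\mathcal V$ and $\iota\mathcal V_+$. Since $Q_0=Q_1$ on $K$, the dual cone of $H_+$ is
$$\mathcal T=\{b\in\mathbb S:\ \varsigma(b_1-b_0)\ge0\text{ a.e. on }K\},$$
and $H^\perp=\mathcal T\cap(-\mathcal T)$. With $\Pi$ denoting projection, define
$$\psi_*=\Pi_{H^\perp}\psi,\qquad b_L=\Pi_{H_+}\psi-\psi,\qquad b_U=\Pi_{H_+}(-\psi)+\psi.$$
The optimality conditions for projection on a cone give $b_L,b_U\in\mathcal T$ and
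$$|\psi_*|^2=\Omega_*,\qquad|b_L|^2=-(\psi,b_L)=\Omega_L,\qquad|b_U|^2=(\psi,b_U)=\Omega_U. \tag{10}$$

Write $p(W)=\tau(D\mid W)$.

**Lemma A.2.** *The set $\mathcal D$ is dense in $\mathcal T$, and $\mathcal D_0$ is dense in $H^\perp$. If $p(W)>0$ almost surely, the span of $\mathcal D$ is dense in $\mathbb S$.*

*Proof.* Clearly $\mathcal D\subset\mathcal T$. Take $b\in\mathcal T$. Bounded centered functions of $W$, used in both arms, lie in $\mathcal D_0$. We may therefore assume that $b$ has conditional mean zero given $W$. Multiplying by indicators of $W$ and using dominated convergence reduces the problem to two cases.

*Case 1: $b$ is supported on $\{p(W)\ge\zeta\}$ for some $\zeta>0$.* Let $\kappa_z\in[0,1]$ be the density of $C$ restricted to $\{D=z\}$ with respect to $Q_z$. Then $E_z[\kappa_z\mid W]=p(W)$, and $\kappa_z=0$ on $K$.

Let $F_i$ be the set where $|b_0|\vee|b_1|\le i$ and $dC/d(Q_0+Q_1)\notin(0,1/i)$. On $\{p(W)\ge\zeta\}$ put
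$$b^i_z=b_z1_{F_i}-E_z[b_z1_{F_i}\mid W]\,\kappa_z/p(W),$$
and put $b^i=0$ elsewhere. These pairs are bounded and conditionally centered, and they converge to $b$.

The measure $\varsigma(b^i_1Q_1-b^i_0Q_0)$ is nonnegative on $K$. Off $K$ it is bounded in absolute value by $(i^2+i/\zeta)C$. So $b^i\in\mathcal D$. If $b\in H^\perp$, the measure vanishes on $K$, and $b^i\in\mathcal D_0$.

*Case 2: $b$ is supported on $\{p(W)=0\}$.* Here $Q_0=Q_1$. The function $w=\varsigma(b_1-b_0)$ is nonnegative and satisfies $E_0[wD\mid W]=E_0[w(1-D)\mid W]$. Define
$$\omega_d^i=E_0[(w\wedge i)1\{D=d\}\mid W],\qquad w^i=(w\wedge i)\,\frac{\omega_0^i\wedge\omega_1^i}{\omega_D^i},$$
with $0/0=0$. Then $0\le w^i\le w$, $w^i\to w$, and $E_0[\varsigma w^i\mid W]=0$.

Take bounded, conditionally centered $b_0^i\to b_0$ supported on $\{p(W)=0\}$, and put $b_1^i=b_0^i+\varsigma w^i$. Then $b^i\in\mathcal D$ and $b^i\to b$. If $b\in H^\perp$, then $w=0$ and $b^i\in\mathcal D_0$.

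For the last claim, let $b$ be bounded, conditionally centered and supported on $\{p(W)\ge\zeta\}$. On that set put $b_0'=0$ and $b_1'=M\{\varsigma1_K-E_1[\varsigma1_K\mid W]\kappa_1/p(W)\}$, and put $b'=0$ elsewhere. For large $M$, both $b'$ and $b+b'$ lie in $\mathcal T$. Such $b$, together with centered functions of $W$, span a dense subspace of $\mathbb S$. ∎

### A.3 Sampling and local asymptotic normality

Under Assumption 3.1, the data can be generated in two steps. First draw the strata and assignments. Then fill each group $(z,s)$, in order, from an independent i.i.d. sequence with law $Q_z(\cdot\mid S=s)$.

Each linear statistic below splits into a sum of centered within-group terms and a term that is linear in the stratum frequencies. The Lindeberg theorem applies to the first part conditionally on the strata and assignments. The multinomial central limit theorem applies to the second. The two limits are independent, because the conditional variance of the first part is asymptotically free of the strata and assignments.

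The assignment mechanism cancels from likelihood ratios. Hence, for $b\in\mathcal D$, the log likelihood ratio of $P_{n,b}$ to $P$ is
$$\sum_i\log\{1+b_{Z_i}(O_i)/\sqrt n\}=\mathbb G_n(b)-|b|^2/2+o_p(1), \tag{11}$$
where $\mathbb G_n(b)=n^{-1/2}\sum_ib_{Z_i}(O_i)$. These variables converge jointly to a centered Gaussian process $\mathbb G$ with covariance $(b,b')$. In particular, the data laws under $P_{n,b}$ and $P$ are mutually contiguous. By (9),
$$\sqrt n\{\beta(P_{n,b})-\beta(P)\}\to(\psi,b). \tag{12}$$

## B Proofs

### B.1 Proof of Lemma 3.2

Let $f_*=(g-\bar g)1_K$. For $v\in\mathcal V$ we have $\tau(v\mid W)=0$. Since $g-f_*$ equals $\bar g$ on $K$,
$$\operatorname{Cov}_z(g-f_*,v\mid W)=E_1[v\mid W]\;Q_1(K^c\mid W)\;\{\bar g-E_z[g\mid W,K^c]\}.$$
Dividing by $\pi_z$ and summing over $z$ gives zero. Thus $\iota f_*=\Pi_H\psi$ and $\Delta=\|f_*\|^2$, which is the stated formula.

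If $\Omega_L=\Omega_U=\Omega$, then $\psi$ is orthogonal to $H_+$. Since $\mathcal V=\mathcal V_+-\mathcal V_+$, it follows that $\Delta=0$. The converse follows from $\Omega_*\le\Omega_L,\Omega_U\le\Omega$. ∎

### B.2 Proof of Theorem 5.1

All population quantities in this proof refer to $P_n$. In the representation of Section A.3, let $\mathcal F$ be generated by $S_1,\dots,S_m$, the first $2m$ terms of each sequence, and any randomness in the learner. The fitted regressions and everything in Steps 2–4 are $\mathcal F$-measurable.

Put $g_n=(f_Y-\beta f_D)/p$ and $\sigma_n^2=[g_n]^2$. Both are uniformly bounded, and $\tau(g_n)=0$.

**Step 1: Accuracy of the pilot.** We have $\sup|\check g-g_n|=O_p(m^{-1/2})$. Consider $g_n$ and the indicator functions in (3) at all levels with at most $k$ cells. By Hoeffding's inequality, their pilot contrasts and inner products have errors $O_p(\sqrt{\log m/m})$, uniformly.

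Each function retained in Step 3 has at most $k$ coefficients, each of size at most $k$. Since $k^4\sqrt{\log m/m}\to0$, the pilot Gram matrix of $(\check g,r_j,v_{L,j},v_{U,j})$ differs by $o_p(1)$ from the population Gram matrix of $(g_n,r_j,v_{L,j},v_{U,j})$, uniformly in $j$. In particular, $\check\Omega=\sigma_n^2+o_p(1)$.

**Step 2: Gaussian approximation.** Define
$$(N_0,N_1,N_2,N_3)=\sqrt n(\hat\tau-\tau)(g_n,\ r,\ r-v_L,\ r+v_U),$$
$$(t,l,u)=\sqrt n\,\tau(r,\ r-v_L,\ r+v_U).$$
Functions of $W$ have $\tau=0$, and $\tau(\varsigma1_A)=C(A)\ge0$. Hence $l\le t\le u$, whether or not the cells were flagged correctly.

The four functions are bounded by $O(k^2)=o(\sqrt n)$. Their seminorms are bounded in probability, by Step 1 and the projection property. The first $m$ stratum labels contribute $o_p(1)$ to $N$. By Section A.3, the law of $N$ given $\mathcal F$ is within $o_p(1)$, in bounded Lipschitz distance, of a centered normal law. Its covariance is the pilot Gram matrix of $(\check g,r,r-v_L,r+v_U)$.

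Under this normal law, the projection conditions have two consequences. First, $N_0-N_1$ is independent of $(N_1,N_2,N_3)$ and has variance $\check\Omega-\check\Delta$. Second, if $\check\Delta>0$, the vector
$$(R,L,U)=(t+N_1,\ l+N_2,\ u+N_3),$$
divided by $\sqrt{\check\Delta}$, satisfies the conditions of Section A.1. The roles of $a_L$ and $a_U$ are played by $1-\check\Gamma_L/\check\Delta$ and $1-\check\Gamma_U/\check\Delta$.

**Step 3: Transfer of risk.** We have $\sqrt n(\hat\beta-\beta)=N_0\,p/\hat\tau(f_D)=N_0+o_p(1)$. Therefore
$$\sqrt n(\tilde\beta-\beta)=(N_0-N_1)+(\delta-t)+o_p(1),$$
where $\delta=\delta(R,L,U)$ is the applicable rule of Lemma A.1, rescaled by $\sqrt{\check\Delta}$. Let $\mathfrak r_n$ be $E(\delta-t)^2$ under the normal law. We claim that, for each $M$,
$$E[n(\tilde\beta-\beta)^2\wedge M\mid\mathcal F]\le\check\Omega-\check\Delta+\mathfrak r_n+o_p(1). \tag{13}$$

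The means $(t,l,u)$ may diverge, so the claim needs uniformity in them. The two clipping terms are Lipschitz in $N$, and each is bounded by $|N_1|+|N_2|+|N_3|$. The event $\chi>0$ forces
$$|t|\le(-l)\vee u\le\sqrt{\check\Delta}+|N_2|+|N_3|.$$

Pass to a subsequence on which the approximations of Step 2 hold almost surely, and then consider two cases along further subsequences.

- If $\check\Delta\to0$, then $N_1,N_2,N_3\to0$. The preceding bounds give $\delta-R\to0$, and (13) follows.
- If $\check\Delta$ is bounded away from zero, then $\chi$ is uniformly Lipschitz in $N$, because $\bar a\ge\varepsilon$. The maps $N\mapsto\delta-t$ are then equicontinuous on compact sets, uniformly over $l\le t\le u$. Weak convergence gives (13).

Lemma A.1 gives $\mathfrak r_n\le\check\Delta$. The left side of (13) is bounded by $M$, so taking expectations yields
$$\operatorname{AMSE}(\tilde\beta)\le\limsup_nE\sigma_n^2.$$
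The right side equals $\operatorname{AMSE}(\hat\beta)$, because $N_0$ is conditionally asymptotically $N(0,\sigma_n^2)$ and $\sigma_n$ is bounded. ∎

### B.3 Proof of Theorem 5.2

Consistency and (2) give $\sigma_n^2\to\Omega$ in probability under $P$, and by contiguity under every $P_{n,b}$. Safety follows from Section B.2. If $\Delta=0$, this also proves (5).

Put $\Gamma_L=\Omega-\Omega_L$, $\Gamma_U=\Omega-\Omega_U$ and $\Gamma=\Gamma_L\vee\Gamma_U$. Steps 1–3 are under $P$.

**Step 1: No level overstates the gains.** With probability tending to one, every flagged cell at a retained level has $C(A)\le2m^{-1/4}$. Fix a nonzero $b\in\mathcal D$. By (9), uniformly in $j$,
$$(\iota v_{L,j},b)\ge-2M_bk^2m^{-1/4}=o(1).$$
Since $g_n-g$ is a function of $W$, equation (2) and the accuracy of the pilot give
$$[\check g-v_{L,j}]_m\ge\|g-v_{L,j}\|-o_p(1)\ge-(\psi,b)/|b|-o_p(1).$$

If $\Omega_L>0$, let $b\to b_L$ using Lemma A.2. By (10), $[\check g-v_{L,j}]_m^2\ge\Omega_L-o_p(1)$. This is trivial if $\Omega_L=0$.

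The same argument applies to $v_{U,j}$, with $b\to b_U$, and to $r_j$, with $b\to\psi_*$ inside $\mathcal D_0$. By Pythagoras, uniformly in $j$,
$$[r_j]_m^2\le\Delta+o_p(1),\qquad[v_{L,j}]_m^2\le\Gamma_L+o_p(1),\qquad[v_{U,j}]_m^2\le\Gamma_U+o_p(1). \tag{14}$$

**Step 2: Fixed levels approach the gains.** Fix $j$. With probability tending to one, the flagged cells are exactly the $C$-null cells.

On step functions at this level, $[\cdot]_m$ and $[\cdot]$ also have the same null space with probability tending to one. Indeed, a function is null exactly when it is constant within each arm and stratum, with a contrast that does not depend on the stratum. The pilot eventually visits every atom of positive probability in each group.

Work modulo this null space. Each element of a finitely generated cone is a nonnegative combination of linearly independent generators. The projections therefore have coefficients of size $O_p(1)$, and the level is retained. Their squared seminorms converge to those of the population projections of $\pm g^\circ$.

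Because $P$ is resolved, the unions of $C$-null cells increase to $K$ almost everywhere. Step functions are dense in $L^2$. By (2), the three population values therefore tend to $\Delta,\Gamma_L,\Gamma_U$ as $j\to\infty$.

**Step 3: The chosen level stays bounded.** Assume $\Delta>0$, so that $\Gamma>0$ by Lemma 3.2. By Steps 1 and 2, the right side of (4) converges in probability to $\Delta+\Gamma_L+\Gamma_U-\varepsilon\Gamma$. Some fixed level $j_0$ exceeds it with probability tending to one.

The chosen level is then at most $j_0$, and all its flagged cells are $C$-null. Moreover,
$$(\Delta-\check\Delta)+(\Gamma_L-\check\Gamma_L)+(\Gamma_U-\check\Gamma_U)\le\varepsilon\Gamma+o_p(1), \tag{15}$$
and each of the three terms is at least $-o_p(1)$ by (14).

**Step 4: Risk.** Fix $b\in\mathcal D_0$. By contiguity, Step 3 holds under $P_{n,b}$. Cells that are $C$-null remain free of compliers under this law. Hence $t=l=u=0$ with probability tending to one.

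By Lemma A.1 and (15), the right side of (13) is at most
$$\check\Omega-\tfrac12(\check\Gamma_L+\check\Gamma_U)+o_p(1)\le\Omega-\tfrac{1-\varepsilon}2(\Gamma_L+\Gamma_U)+o_p(1).$$
This proves (5).

Since $\Gamma\le\Delta$, inequalities (14) and (15) give $\bar a\le a+\varepsilon+o_p(1)$. If $a+2\varepsilon\le a_0$, Lemma A.1(b) applies with probability tending to one. The right side of (13) is then at most $\Omega_*+\varepsilon\Delta+\Delta\rho_+(a+2\varepsilon)+o_p(1)$. This proves (6). ∎

### B.4 Proof of Theorem 5.3

Let $T_n$ be safe. Then $\sqrt n\{T_n-\beta(P)\}$ is tight under $P$. Choose a countable dense subset of $\mathcal D$ that contains a dense subset of $\mathcal D_0$ and any one prescribed direction.

Along a subsequence, the normalized error and the corresponding $\mathbb G_n(b)$ converge jointly to $(T,\mathbb G)$. Extend $\mathbb G$ to the closed span of these directions, and put
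$$\varrho(b)=E\big[\{T-(\psi,b)\}^2e^{\mathbb G(b)-|b|^2/2}\big].$$
By (11), (12) and Le Cam's third lemma, $\varrho(b)\le\mathcal R(b)$ on the countable set. By Fatou's lemma, $\varrho$ is lower semicontinuous. Lemma A.2 then gives
$$\varrho\le\Omega\ \text{ on }\mathcal T,\qquad\varrho\le\mathcal R_0\ \text{ on }H^\perp. \tag{16}$$
On any finite-dimensional family of directions, $\varrho$ is the risk of a randomized estimator in a Gaussian shift experiment.

(a) The case $\Omega=0$ is trivial. Otherwise $\Delta=0$ gives $\psi\in H^\perp$. For the prescribed $b$, the whole line $b+\theta\psi/|\psi|$ lies in $\mathcal T$.

On this line we observe a normal variable with unit variance and mean $\theta$, up to a known shift. The target is $\sqrt\Omega\,\theta$ plus a known constant. The unbiased estimator has constant risk $\Omega$ and is admissible (Blyth, 1951). Thus (16) forces $\varrho(b)=\Omega$, and so $\mathcal R(b)=\Omega$.

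(b) First let $a>0$. By symmetry, assume $a=a_U$. The vector $b_U-\psi_*$ lies in $\mathcal T\cap H$. Its normalization $e$ satisfies $(\psi,e)=\sqrt{a\Delta}$.

Consider the directions $\theta_0\psi_*/|\psi_*|+\theta e$, with $\theta_0\in\mathbb R$ and $\theta\ge0$. Omit the first term if $\Omega_*=0$. We observe independent $X_0\sim N(\theta_0,1)$ and $X_1\sim N(\theta,1)$, and the target is $\sqrt{\Omega_*}\,\theta_0+\sqrt{a\Delta}\,\theta$.

Give $\theta_0$ a $N(0,V)$ prior. The residual $\theta_0-E[\theta_0\mid X_0]$ is independent of the observations. For each $\theta$, the average risk is therefore
$$\frac{V\Omega_*}{1+V}+E_\theta\big(T'-\sqrt{a\Delta}\,\theta\big)^2,\qquad T'=T-\sqrt{\Omega_*}\,E[\theta_0\mid X_0].$$
Here $T'$ is a randomized estimator based on $X_1$. By (16), its risk is at most $\Delta_V=\Delta+\Omega_*/(1+V)$ for all $\theta\ge0$. At $\theta=0$ its risk is at most $\mathcal R_0-V\Omega_*/(1+V)$.

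Put $\eta=\sqrt{a\Delta/\Delta_V}\le1$ and take $\theta=1+1/\eta$. The target of $T'$ is then $(1+\eta)\sqrt{\Delta_V}$. Markov's inequality gives
$$P_\theta\big(T'\ge\eta\sqrt{\Delta_V}/2\big)\ge1-(1+\eta/2)^{-2}\ge\eta/2.$$
By the Neyman–Pearson lemma, this event has probability at least $\Phi\{\Phi^{-1}(\eta/2)-1-1/\eta\}$ when the mean of $X_1$ is zero. Hence
$$\mathcal R_0-\frac{V\Omega_*}{1+V}\ge\Delta_V\,\rho_-(\eta^2).$$
Letting $V\to\infty$ proves the claim. If $a=0$, the same prior argument without the direction $e$ gives $\mathcal R_0\ge\Omega_*$. ∎

### B.5 Proof of Theorem 5.5

(a) Fix $x'>x$. By (10) and Lemma A.2, there are $b\in\mathcal D$ with $(\psi,b)=-x'$ and $|b|$ arbitrarily close to $x'/\sqrt{\Omega_L}$.

By (12), the event $\{\underline\beta>\beta(P)-x/\sqrt n\}$ implies noncoverage under $P_{n,b}$ for large $n$. Its limiting probability under that law is at most $\alpha$. By (11) and the Neyman–Pearson lemma, its limiting probability under $P$ is at most $\Phi(|b|-z_\alpha)$. Let $|b|\to x'/\sqrt{\Omega_L}$ and then $x'\downarrow x$.

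(b) As in Section B.2,
$$\sqrt n\{\hat\beta-\hat\tau(v)-\beta\}=N'-\sqrt n\,\tau(v)+o_p(1),$$
where, given $\mathcal F$, the variable $N'$ is asymptotically centered normal with variance $[\check g-v]_m^2$. Coverage follows from $\tau(v)\ge0$. The added $\varepsilon$ in the standard error covers sequences along which this variance vanishes.

(c) If $\Delta=0$, then (14) gives $v=0$ with probability tending to one, and $\Omega_L=\Omega$. If $\Delta>0$, Step 3 of Section B.3 gives $\tau(v)=0$ with probability tending to one. In both cases, (14), (15) where applicable, and the definition of $v$ give
$$\Omega_L-o_p(1)\le[\check g-v]_m^2\le\Omega_L+2\varepsilon\Omega+o_p(1).$$
The expansion in (b) now gives the stated limit as $n\to\infty$ and then $\varepsilon\to0$.

For upper limits, replace $g$ by $-g$. ∎
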